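# Un critère optimal d'association et la forme des quantiles conditionnels

Claude

*Autonomous unpublished manuscript*

# A sharp criterion for association and the shape of conditional quantiles

**RÉSUMÉ.** Un couple positivement dépendant par quadrant est associé dès que la densité de sa copule est minorée par √2 − 1, et cette constante est optimale. Pour des covariables à composantes indépendantes et des lois conditionnelles assez proches d'une loi fixe, nous caractérisons l'association en toute dimension. Nous en déduisons que, pour une covariable uniforme sur un cube et aux cas d'égalité près, l'association ne contraint un quantile conditionnel régulier que sur le bord.

**ABSTRACT.** We ask which functions are conditional quantiles of associated data. We first prove that a positively quadrant dependent pair is associated whenever its copula density is at least √2 − 1, and that this constant is optimal. For covariates with independent components, and conditional laws close enough to a fixed law, we characterize association in every dimension. We deduce that, for a covariate uniform on a cube and apart from cases of equality, association restricts a smooth conditional quantile only by ordering its values on opposite faces.

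**MOTS-CLÉS.** Association, copule, dépendance par quadrant, quantile conditionnel.

**KEYWORDS.** Association, conditional quantile, copula, quadrant dependence.

## Introduction

A random vector is associated if any two bounded non-decreasing functions of it have a non-negative covariance [ESARY et al. 1967]. [ADJOUDJ and TATACHAK] study a kernel estimator of the conditional quantile $q_p(\mathbf x)$ for a stationary associated sequence $(\mathbf X_i,Y_i)$. This hypothesis does more than describe serial dependence. It also ties $Y_i$ to $\mathbf X_i$, so it may restrict the very function being estimated. Indeed, to keep their simulated data associated, these authors use only increasing regression functions. We therefore ask: **which functions can be conditional quantiles of associated data?**

The difficulty is that association is hard to verify without some monotonicity. It implies the positive quadrant dependence (PQD) of [LEHMANN 1966], which is easy to check, but the converse is false [ESARY et al. 1967]. The converse does hold for normal vectors [PITT 1982]. The general sufficient conditions that we know all impose an exact monotonicity:

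- total positivity of the density [FORTUIN et al. 1971];
- stochastic monotonicity of the conditional laws, of which recent strengthenings are studied in [FUCHS and TSCHIMPKE 2023] and [FUCHS and WANG 2026];
- for a pair, the weaker tail monotonicity of [ESARY and PROSCHAN 1972]: $\mathbb P(Y>y\mid X>x)$ is non-decreasing in $x$ for all $y$, or $\mathbb P(Y\le y\mid X\le x)$ is non-increasing in $x$ for all $y$.

The last criterion is the closest earlier work, and it already allows some non-monotone quantiles.

We prove quantitative converses to the implication from association to PQD, which to our knowledge are the first. For a pair, PQD implies association if the copula density is at least $\sqrt2-1$, or if total positivity fails by a factor of at most $3+2\sqrt2$. Neither constant can be improved. For covariates with independent components and conditional laws close to a fixed law, we give a necessary and sufficient condition, with constants free of the dimension. This leads to the answer for a covariate uniform on a cube: apart from ties, only the boundary values of a smooth quantile surface matter.

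Section 1 fixes the notation and Section 2 states the results. Section 3 contains examples, and Section 4 contains the proofs.

## 1. Notation and definitions

Let $(\mathbf X,Y)\in\mathbb R^d\times\mathbb R$, with $\mathbf X=(X^1,\dots,X^d)$. We write $F(y|\mathbf x)$ for the conditional distribution function (df), $f(y|\mathbf x)$ for the conditional density (pdf) when it exists, and
$$q_p(\mathbf x)=\inf\{y:F(y|\mathbf x)\ge p\},\qquad 0<p<1 .$$
The vector $\mathbf X^{-k}$ is $\mathbf X$ without its $k$-th component, and $\mathbf x^{k,u}$ is $\mathbf x$ with its $k$-th component replaced by $u$.

A real pair $(X,Y)$ is PQD if $\operatorname{cov}(\mathbb 1_{X>u},\mathbb 1_{Y>v})\ge0$ for all $u,v$. We use the following extension, which reduces to PQD when $d=1$.

**(Q)** For each $k$, the conditional law of $(X^k,Y)$ given $\mathbf X^{-k}$ is almost surely PQD.

A sequence is associated if all its finite subfamilies are. We use three facts from [ESARY et al. 1967].

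- Independent real variables are associated, and so is a union of independent associated families.
- Non-decreasing functions of associated variables are associated.
- It suffices to test association on indicators of increasing sets, or on bounded continuous non-decreasing functions. In particular, association passes to weak limits.

Throughout,
$$\kappa:=\sqrt2-1,\qquad\text{so that}\qquad 2\kappa+\kappa^2=1. \tag{1}$$

## 2. Main results

### 2.1. *Assumptions*

In (A1) and (A2), $d=1$ and $P$ is the law of $(X,Y)$.

**(A1)** $P(I\times J)\ge\kappa\,\mathbb P(X\in I)\,\mathbb P(Y\in J)$ for all intervals $I,J$.

**(A2)** $P(I\times J)P(I'\times J')\ge\kappa^2P(I\times J')P(I'\times J)$ for all intervals $I<I'$ and $J<J'$.

**(A3)** The components $X^1,\dots,X^d$ are independent.

**(A4)** There are a df $F_0$ and constants $\theta\in[1/2,1)$ and $\epsilon\ge0$, with $\epsilon^2\le2\theta-1$, such that for all $\mathbf x$:

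(i) $y\mapsto F(y|\mathbf x)-\theta F_0(y)$ is non-decreasing;

(ii) $|F(y|\mathbf x)-F_0(y)|\le\epsilon\min\{F_0(y),1-F_0(y)\}$ for all $y$.

#### 2.1.1. Comments on the assumptions

When there is a joint density, (A1) reads $f(y|x)\ge\kappa f_Y(y)$, which says that the copula density is at least $\kappa$. Assumption (A2) with $1$ in place of $\kappa^2=(3+2\sqrt2)^{-1}$ is total positivity of order two.

Assumption (A3) is void for $d=1$, and it holds in the simulations of [ADJOUDJ and TATACHAK]. By (1), (A4) holds with $\epsilon=\kappa$ and $\theta=1-\kappa$ whenever $|f(y|\mathbf x)-f_0(y)|\le\kappa f_0(y)$ for some pdf $f_0$. Its more flexible form is needed for Theorem 3.

### 2.2. *Criteria for association*

**THEOREM 1–** *Let $d=1$. Under either (A1) or (A2), the pair $(X,Y)$ is associated if and only if it is PQD.*

*Both constants are optimal. For every $\lambda\in(0,\kappa)$, some PQD pair with a density satisfies both (A1) and (A2) with $\lambda$ in place of $\kappa$, and is not associated.*

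Thus $\sqrt2-1$ is the least weight $\lambda$ such that $\lambda uv+(1-\lambda)C(u,v)$ is associated for every PQD copula $C$.

**THEOREM 2–** *Let $d\ge1$. Under (A3), association of $(\mathbf X,Y)$ implies (Q). Under (A3) and (A4), association of $(\mathbf X,Y)$ is equivalent to (Q).*

### 2.3. *Conditional quantiles of associated data*

**THEOREM 3–** *Fix $d\ge1$ and $p\in(0,1)$. Call $(\mathbf X,Y)$ regular if $\mathbf X$ is uniform on $[0,1]^d$ and $f(y|\mathbf x)$ is continuous and positive on $[0,1]^d\times\mathbb R$.*

*(a) If $(\mathbf X,Y)$ is regular and associated, then $q_p(\mathbf x^{k,0})\le q_p(\mathbf x^{k,1})$ for all $k$ and $\mathbf x$.*

*(b) Let $q\in C^1([0,1]^d)$ satisfy $q(\mathbf x^{k,0})<q(\mathbf x^{k,1})$ for all $k$ and $\mathbf x$. Then $q=q_p$ for some strictly stationary associated sequence of regular vectors $(\mathbf X_i,Y_i)$. The sequence can be taken one-dependent, with serially correlated covariates and uniformly bounded joint densities for pairs of observations. The conditional pdf can be taken $C^\infty$ if $q$ is.*

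**COROLLARY 1–** *Let $\Omega_0\subset(0,1)^d$ be compact and let $p\in(0,1)$. Every $g\in C^\infty([0,1]^d)$ coincides on $\Omega_0$ with the $p$-th conditional quantile of a sequence as in Theorem 3(b).*

Association therefore gives no information on the shape of $q_p$ over an interior estimation set. In particular, it does not justify forcing the kernel estimator to be monotone.

**REMARK 1–** Ties in Theorem 3 can go either way. Constants are attained, by independence. On the other hand, for $d=1$, no function with $q(0)=q(1)<q(u)$ for all $0<u<1$ is attained, by (9) below at $y=q(0)$.

**REMARK 2–** We do not claim that the constants in (A4) are optimal. Covariates with dependent components are outside the scope of Theorems 2 and 3.

## 3. Examples with synthetic models

### 3.1. *Unidimensional case*

**Model 1: periodic quantiles.** On $[0,1]^2$, take the density $1+\vartheta\sin(4\pi x)\sin(4\pi y)$ with $0<\vartheta\le2-\sqrt2$. It belongs to the family studied in [AMBLARD and GIRARD 2002], and its df is
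$$xy+\frac{\vartheta}{4\pi^2}\sin^2(2\pi x)\sin^2(2\pi y).$$
This law is PQD and satisfies (A1), so it is associated. For $p\ne1/2$, the curve $q_p$ is non-constant and has period $1/2$.

At $y=1/4$, the second term of the df vanishes at $x=1/2$ and is positive at $x=1/4$ and $x=3/4$. Hence both tail conditions of [ESARY and PROSCHAN 1972] fail. By symmetry they also fail with $X$ and $Y$ exchanged.

**Model 2: a trend with dips.** Let $Y=g(X)+\sigma\varepsilon$, where $\varepsilon$ is standard logistic and independent of $X$. Put $D=\sup_{x\le x'}\{g(x)-g(x')\}$. The logistic log-density has a decreasing derivative with values in $(-1,1)$. Hence, for $x<x'$ and $y<y'$,
$$f(y|x)f(y'|x')\ge e^{-2D/\sigma}f(y'|x)f(y|x').$$
If $D\le\sigma\log(1+\sqrt2)$, then (A2) holds and association is equivalent to PQD. The function $g$ may be unbounded. This argument does not cover Gaussian errors.

### 3.2. *Two-dimensional case*

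Let $\mathbf X$ be uniform on $[0,1]^2$ and fix any $p$. By Theorem 3, the surface
$$x_1+x_2+100\sin(\pi x_1)\sin(\pi x_2)$$
is the $p$-th conditional quantile of a regular associated vector. The much tamer surface $x_1+x_2-\frac32x_1x_2$ is not, because it is smaller at $(1,1)$ than at $(0,1)$.

## 4. Auxiliary results and proofs

The first lemma reduces association in the plane to an inequality for tables. The idea of such a reduction goes back to [ESARY and PROSCHAN 1972]. Inequalities of the same form for product measures appear in [GLADKOV 2023].

**LEMMA 1–** *Let $P$ be a law on $\{1,\dots,M\}^2$ and let $A,B$ be increasing sets. There are partitions of $\{1,\dots,M\}$ into intervals $I_1<\dots<I_n$ and $J_1>\dots>J_n$, with some $J_l$ possibly empty, such that*
$$P(A\cap B)-P(A)P(B)\ge UL-OE .$$
*Here $\pi_{ij}=P(I_i\times J_j)$, $m_l=\pi_{ll}$, and*
$$U=\sum_{i>j}\pi_{ij},\qquad L=\sum_{i<j}\pi_{ij},\qquad O=\sum_{l\text{ odd}}m_l,\qquad E=\sum_{l\text{ even}}m_l .$$

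### 4.1. *Proof of Lemma 1*

Write $A=\{y>a(x)\}$ and $B=\{y>b(x)\}$, with $a,b$ non-increasing and valued in $\{0,\dots,M\}$. Let $I_1<\dots<I_n$ be the maximal intervals on which, alternately, $a\le b$ or $a>b$.

For $l<n$, let $x$ be the last point of $I_l$ and put $v_l=\min(a,b)(x)$. The function that is smaller at $x$ is the larger one at $x+1$, so $\max(a,b)(x+1)\le v_l$. With $v_0=M$ and $v_n=0$, we get
$$v_l\le\min(a,b)\le\max(a,b)\le v_{l-1}\quad\text{on }I_l .$$

Put $J_l=(v_l,v_{l-1}]$. The cells $I_i\times J_j$ with $i>j$ lie in $A\cap B$, and those with $i<j$ lie in $A^c\cap B^c$. One of $A\setminus B$ and $B\setminus A$ is covered by the odd diagonal cells, and the other by the even ones. The lemma follows from the identity
$$P(A\cap B)-P(A)P(B)=P(A\cap B)P(A^c\cap B^c)-P(A\setminus B)P(B\setminus A).\qquad\square$$

### 4.2. *Proof of Theorem 1*

Association implies PQD. For the converse, approximate $X$ and $Y$ by non-decreasing step functions of themselves with finitely many values. This preserves PQD, (A1) and (A2). It therefore suffices to prove $UL\ge OE$ in Lemma 1, and we may assume $n\ge2$.

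Put
$$a_l=\mathbb P(X\in I_l),\quad b_l=\mathbb P(Y\in J_l),\quad \alpha_c=\sum_{l\le c}a_l,\quad\beta_c=\sum_{l\le c}b_l,$$
and $\alpha'_c=1-\alpha_c$, $\beta'_c=1-\beta_c$. Since the $J_l$ are listed from the top down, PQD gives, for every $c$,
$$\sum_{i,j\le c}\pi_{ij}\le\alpha_c\beta_c,\quad \sum_{i,j>c}\pi_{ij}\le\alpha'_c\beta'_c,\quad \sum_{j\le c<i}\pi_{ij}\ge\alpha'_c\beta_c,\quad \sum_{i\le c<j}\pi_{ij}\ge\alpha_c\beta'_c. \tag{2}$$
Once a cut $c$ is chosen, we write $D_1=\sum_{l\le c}m_l$ and $D_2=\sum_{l>c}m_l$.

**Sufficiency under (A1).** Put $s_c=\sqrt{\alpha_c\beta_c}$, $t_c=\sqrt{\alpha'_c\beta'_c}$ and $\sigma_l=\sqrt{a_lb_l}$. The sequence $s$ is non-decreasing with $s_0=0$, and $t$ is non-increasing with $t_n=0$. Let $c$ be the least index in $\{1,\dots,n-1\}$ with $t_{c+1}\le s_c$. Then
$$s_{l-1}\le t_c\quad(l\le c),\qquad t_l\le s_c\quad(l>c). \tag{3}$$
By (2),
$$OE\le\sum_{k<l}m_km_l\le D_1D_2+\sum_{l\le c}m_ls_{l-1}^2+\sum_{l>c}m_lt_l^2. \tag{4}$$
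Assumption (A1) gives $a_l\ge m_l+\kappa a_l(1-b_l)$, and the same with $a_l$ and $b_l$ exchanged. As $\min(a_l,b_l)\le\sigma_l$,
$$m_l\le\sigma_l(1-\kappa+\kappa\sigma_l). \tag{5}$$

Drop the index $c$ from $\alpha,\beta,\alpha',\beta'$, and set
$$U_1=\sum_{l\le c}a_l\beta_{l-1},\quad L_1=\sum_{l\le c}b_l\alpha_{l-1},\quad U_2=\sum_{l>c}b_l\alpha'_l,\quad L_2=\sum_{l>c}a_l\beta'_l .$$
These are the masses that the product law $(a_ib_j)$ gives to $\{i>j\}$ and $\{i<j\}$ within the blocks $\{i,j\le c\}$ and $\{i,j>c\}$. From (2) and (A1),
$$U\ge\alpha'\beta+\kappa(U_1+U_2),\qquad L\ge\alpha\beta'+\kappa(L_1+L_2),$$
$$D_1\le\alpha\beta-\kappa(U_1+L_1),\qquad D_2\le\alpha'\beta'-\kappa(U_2+L_2).$$
Multiplying out,
$$UL-D_1D_2\ge\kappa(\beta'U_1+\alpha'L_1+\alpha U_2+\beta L_2)+\kappa^2(U_1L_1+U_2L_2-U_1U_2-L_1L_2).$$

We have $U_1,L_1\le\alpha\beta$ and $U_2,L_2\le\alpha'\beta'$. So $2U_1U_2\le\alpha'\beta'U_1+\alpha\beta U_2$, and likewise for $L_1L_2$. Thus $UL-D_1D_2\ge G_1+G_2$, where
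$$G_1=\kappa\beta'(1-\tfrac\kappa2\alpha')U_1+\kappa\alpha'(1-\tfrac\kappa2\beta')L_1+\kappa^2U_1L_1,$$
$$G_2=\kappa\alpha(1-\tfrac\kappa2\beta)U_2+\kappa\beta(1-\tfrac\kappa2\alpha)L_2+\kappa^2U_2L_2 .$$

For $l\le c$ we have $\alpha'\le1-a_l$ and $\beta'\le1-b_l$. The Cauchy–Schwarz inequality then gives
$$\sqrt{(1-\tfrac\kappa2\alpha')(1-\tfrac\kappa2\beta')}\ge1-\tfrac\kappa2+\tfrac\kappa2\sigma_l .$$
Apply the arithmetic–geometric mean inequality to the $l$-th summands of the first two terms of $G_1$, and use $U_1L_1\ge\sum_{l\le c}\sigma_l^2s_{l-1}^2$. With (3), this yields
$$G_1\ge\sum_{l\le c}\Big\{2\kappa\sigma_ls_{l-1}t_c\big(1-\tfrac\kappa2+\tfrac\kappa2\sigma_l\big)+\kappa^2\sigma_l^2s_{l-1}^2\Big\}\ge\sum_{l\le c}s_{l-1}^2\,\sigma_l\,(2\kappa-\kappa^2+2\kappa^2\sigma_l).$$
By (1), for $0\le\sigma\le1$,
$$(2\kappa-\kappa^2+2\kappa^2\sigma)-(1-\kappa+\kappa\sigma)=\kappa(1-2\kappa)(1-\sigma)\ge0 .$$
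Hence (5) gives $G_1\ge\sum_{l\le c}m_ls_{l-1}^2$.

For $l>c$ we have $\alpha\le1-a_l$, $\beta\le1-b_l$ and $s_c\ge t_l$, so the same computation gives $G_2\ge\sum_{l>c}m_lt_l^2$. Comparing with (4) proves $UL\ge OE$.

**Sufficiency under (A2).** Let $i_0$ maximize $m_l$ among odd indices, and let $j_0$ maximize it among even indices. Choose the cut $c$ so that it separates $i_0$ from $j_0$. Then $m_{i_0}m_{j_0}\le D_1D_2$.

On each side $\nu=1,2$ of the cut, let $O_\nu$ and $E_\nu$ be the sums of the odd and of the even $m_l$. With sums restricted to that side, put
$$R_\nu=\Big(\sum_{l\text{ odd}}\sqrt{m_l}\Big)\Big(\sum_{l\text{ even}}\sqrt{m_l}\Big).$$
Then $O_\nu E_\nu\le R_\nu^2$ and $O_\nu E_\nu\le\sqrt{m_{i_0}m_{j_0}}\,R_\nu$. Averaging these bounds with the weights in (1),
$$O_\nu E_\nu\le2\kappa\sqrt{D_1D_2}\,R_\nu+\kappa^2R_\nu^2. \tag{6}$$

Pair the block $\{j\le c<i\}$ of $U$ with the block $\{i\le c<j\}$ of $L$. By (2), the product of their masses is at least $D_1D_2$. For $k<l$ on the same side of the cut, pair $\pi_{lk}$ with $\pi_{kl}$. By (A2), their product is at least $\kappa^2m_km_l$. The Cauchy–Schwarz inequality gives
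$$\sqrt{UL}\ge\sqrt{D_1D_2}+\kappa(R_1+R_2).$$
Squaring and using (6), we get $UL\ge D_1D_2+O_1E_1+O_2E_2\ge OE$.

**Optimality.** We fill in the empty cells of a table patterned on the classical counterexample of [ESARY et al. 1967]. For small $t>0$, take

| | $x=1$ | $x=2$ | $x=3$ |
|---|---|---|---|
| $y=3$ | $t^2$ | $\lambda t$ | $(1-\lambda)t-t^2$ |
| $y=2$ | $\lambda t$ | $1-2(1+\lambda)t$ | $\lambda t$ |
| $y=1$ | $(1-\lambda)t-t^2$ | $\lambda t$ | $t^2$ |

Both marginals are $(t,1-2t,t)$. The quadrant covariances equal $0$ or $(1-\lambda)t-2t^2$, so the law is PQD. For small $t$, each entry is at least $\lambda$ times the product of its marginals.

Consider the nine cross ratios of the $2\times2$ subtables. The two that involve both the central cell and a cell $t^2$ equal $\lambda^2/\{1-2(1+\lambda)t\}$. The other seven tend to infinity as $t\to0$. Summing over cells, (A1) and (A2) hold with $\lambda$ in place of $\kappa$.

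For $A=\{x=3\}\cup\{y=3\}$ and $B=\{x\ge2,\,y\ge2\}$,
$$P(A\cap B)-P(A)P(B)=\{(1+\lambda)t-t^2\}^2-2t^2\{1-2(1+\lambda)t\}.$$
Divided by $t^2$, this tends to $(1+\lambda)^2-2<0$. Spreading each mass uniformly over a unit square preserves all these properties and gives a law with a density. $\square$

**LEMMA 2–** *Under (A3) and (Q), $\operatorname{cov}(\phi(\mathbf X),\psi(\mathbf X,Y))\ge0$ for all bounded measurable non-decreasing $\phi$ and $\psi$.*

### 4.3. *Proof of Lemma 2*

Fix $k$ and $u$, and condition on $\mathbf X^{-k}$. The variables $\mathbb 1_{X^k>u}-\mathbb P(X^k>u)$ and $\psi(\mathbf X,Y)-\psi(\mathbf X^{k,u},Y)$ are both non-negative on $\{X^k>u\}$ and both non-positive elsewhere. Hence
$$\operatorname{cov}\big(\mathbb 1_{X^k>u},\psi(\mathbf X,Y)\mid\mathbf X^{-k}\big)\ge\operatorname{cov}\big(\mathbb 1_{X^k>u},\psi(\mathbf X^{k,u},Y)\mid\mathbf X^{-k}\big)\ge0,$$
where the last step uses (Q). By taking limits and positive mixtures, the indicator may be replaced by any bounded function of $\mathbf X$ that is non-decreasing in $X^k$.

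Put $\phi_k=\mathbb E[\phi(\mathbf X)\mid X^1,\dots,X^k]$. By (A3), $\phi_k-\phi_{k-1}$ is non-decreasing in $X^k$ and has mean zero given $\mathbf X^{-k}$. So $\mathbb E[(\phi_k-\phi_{k-1})\psi(\mathbf X,Y)]\ge0$. Summing over $k$ proves the lemma. $\square$

### 4.4. *Proof of Theorem 2*

**Necessity.** This is immediate for $d=1$. For $d\ge2$, let $C=\prod_{j\ne k}(l_j,r_j]$ and $C^+=\prod_{j\ne k}(l_j,\infty)$. The function
$$\psi(\mathbf x,y)=\mathbb 1_{C^+\setminus C}(\mathbf x^{-k})+\mathbb 1_C(\mathbf x^{-k})\,\mathbb 1_{y>v}$$
is non-decreasing. Association and (A3) give
$$0\le\operatorname{cov}(\mathbb 1_{X^k>u},\psi(\mathbf X,Y))=\mathbb E\big[\mathbb 1_C(\mathbf X^{-k})\operatorname{cov}(\mathbb 1_{X^k>u},\mathbb 1_{Y>v}\mid\mathbf X^{-k})\big].$$
Since the box $C$ is arbitrary, the conditional covariance is almost surely non-negative. Taking rational $u,v$ and using right-continuity gives (Q).

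**Sufficiency.** By mollification, it suffices to consider bounded smooth non-decreasing functions $\varphi,\psi$ on $\mathbb R^{d+1}$.

By (A4)(i), $F=\theta F_0+(1-\theta)F_1$ for a conditional df $F_1$. Since $F_0$ does not depend on $\mathbf x$, the df $F_1$ also satisfies (Q). Let $Y_1$ have conditional df $F_1$ given $\mathbf X$, and let $Y_0\sim F_0$ be independent of $(\mathbf X,Y_1)$. For $j=0,1$, write
$$\varphi_j=\varphi(\mathbf X,Y_j),\qquad\psi_j=\psi(\mathbf X,Y_j),\qquad C_j=\operatorname{cov}(\varphi_j,\psi_j),$$
and put $a=\mathbb E(\varphi_1-\varphi_0)$ and $b=\mathbb E(\psi_1-\psi_0)$. The covariance under the mixture is
$$\Gamma:=\operatorname{cov}(\varphi(\mathbf X,Y),\psi(\mathbf X,Y))=\theta C_0+(1-\theta)C_1+\theta(1-\theta)ab .$$

After integrating out $Y_0$, Lemma 2 shows that $\operatorname{cov}(\varphi_0,\psi_1)$ and $\operatorname{cov}(\varphi_1,\psi_0)$ are non-negative. Also $(\varphi_1-\varphi_0)(\psi_1-\psi_0)\ge0$, because both factors follow the sign of $Y_1-Y_0$. Therefore
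$$0\le\mathbb E[(\varphi_1-\varphi_0)(\psi_1-\psi_0)]\le C_0+C_1+ab .$$
Substituting this bound for $C_1$,
$$\Gamma\ge(2\theta-1)C_0-(1-\theta)^2ab. \tag{7}$$

Put $W=\min(F_0,1-F_0)$, $\bar\varphi(y)=\mathbb E\varphi(\mathbf X,y)$ and $\bar\psi(y)=\mathbb E\psi(\mathbf X,y)$. Integration by parts and (A4)(ii) give
$$(1-\theta)|a|=\Big|\,\mathbb E\int\{F_0(y)-F(y|\mathbf X)\}\,\partial_y\varphi(\mathbf X,y)\,dy\Big|\le\epsilon\int W\bar\varphi' .$$
Likewise $(1-\theta)|b|\le\epsilon\int W\bar\psi'$.

Since $\mathbf X$ is associated, conditioning on $Y_0$ gives $C_0\ge\operatorname{cov}(\bar\varphi(Y_0),\bar\psi(Y_0))$. By Hoeffding's covariance identity,
$$C_0\ge\iint F_0(y\wedge y')\{1-F_0(y\vee y')\}\,\bar\varphi'(y)\bar\psi'(y')\,dy\,dy'\ge\int W\bar\varphi'\int W\bar\psi'. \tag{8}$$
Combining (7) and (8), $\Gamma\ge(2\theta-1-\epsilon^2)C_0\ge0$. $\square$

For a function $\varphi$ on $[0,1]$ and $0<u<1$, put
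$$\Delta_u(\varphi)=\frac1{1-u}\int_u^1\varphi-\frac1u\int_0^u\varphi .$$
When $\mathbf X$ is uniform, (Q) says that $\Delta_u\big(1-F(y|\cdot)\big)\ge0$ along almost every line parallel to an axis. The next lemma builds a function with this property and with a prescribed zero set.

**LEMMA 3–** *Let $q$ be as in Theorem 3(b) and let $K$ be a compact interval. There is a $C^1$ function $h$ on $[0,1]^d\times\mathbb R$, which is $C^\infty$ if $q$ is, such that:*

*(i) $h(\mathbf x,q(\mathbf x))=0$ and $\partial_yh<0$;*

*(ii) $\Delta_u\big(s\mapsto h(\mathbf x^{k,s},y)\big)\ge1$ for all $k$, $\mathbf x$, $u\in(0,1)$ and $y\in K$.*

### 4.5. *Proof of Lemma 3*

We multiply $q(\mathbf x)-y$ by a weight which, on each line, concentrates at an endpoint where the sign is favourable.

Choose $\gamma>0$ with $q(\mathbf x^{k,1})-q(\mathbf x^{k,0})\ge2\gamma$ for all $k$ and $\mathbf x$. Let $\Lambda$ bound the partial derivatives of $q$, and let $T$ bound $|q(\mathbf x)-y|$ for $y\in K$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,\gamma/2]$ and to $1$ on $[\gamma,\infty)$. With $S(\mathbf x)=\sum_jx_j$, define
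$$R(\mathbf x,t)=\sum_j(2x_j-1)^2+\delta\big\{S(\mathbf x)\chi(t)+(d-S(\mathbf x))\chi(-t)\big\},$$
$$h(\mathbf x,y)=\{q(\mathbf x)-y\}\exp\{\lambda R(\mathbf x,q(\mathbf x)-y)\}.$$
The constants $\delta,\lambda>0$ are chosen below. Since $t\,\partial_tR\ge0$, property (i) holds.

Fix a line and $y\in K$. Put $\tau(s)=q(\mathbf x^{k,s})-y$ and $S'=\sum_{j\ne k}x_j$. Along the line, $h$ is a constant at least $1$ times $H=\tau e^{\lambda r}$, where
$$r(s)=(2s-1)^2+\delta\varrho(s),\qquad\varrho(s)=(S'+s)\chi(\tau(s))+(d-S'-s)\chi(-\tau(s)).$$
We have $0\le\varrho\le d$, and $|\varrho'|$ is bounded uniformly in the line and in $y$. Fix $\delta$ so that $\delta d\le1/2$ and $\delta|\varrho'|\le1$. Then
$$-5\le r'\le-1\ \text{ on }[0,\tfrac14],\qquad r\le\tfrac34\ \text{ on }[\tfrac14,\tfrac34],\qquad1\le r'\le5\ \text{ on }[\tfrac34,1].$$
Put $M=\max\{r(0),r(1)\}\ge1$ and $w=\min\{1/4,\delta,\gamma/(4\Lambda)\}$.

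*The endpoints.* If $\tau(1)\le\gamma/2$, then $\tau(0)\le-\gamma$. In that case $\varrho(0)=d-S'$ and $\varrho(1)\le d-S'-1$, so $r(1)\le M-\delta$. If $\tau(0)\ge-\gamma/2$, then $\tau(1)\ge\gamma$. In that case $\varrho(1)=S'+1$ and $\varrho(0)\le S'$, so $r(0)\le M-\delta$.

Let $B_1=[1-w,1]$ if $\tau(1)>\gamma/2$, and $B_1=\emptyset$ otherwise. Let $B_0=[0,w]$ if $\tau(0)<-\gamma/2$, and $B_0=\emptyset$ otherwise. The preceding bounds show that $r\le M-w$ outside $B_0\cup B_1$. Hence
$$|H|\le Te^{\lambda(M-w)}\quad\text{outside }B_0\cup B_1 .$$

*The main term.* We have $\tau\ge\gamma/4$ on $B_1$ and $\tau\le-\gamma/4$ on $B_0$. So $\tau r'\ge\gamma/4$ on both sets, and $H'=e^{\lambda r}(\tau'+\lambda\tau r')\ge0$ there once $\lambda\ge4\Lambda/\gamma$. Thus $H_0=H\mathbb 1_{B_0}$ and $H_1=H\mathbb 1_{B_1}$ are non-decreasing on $[0,1]$, and $\Delta_u(H_0),\Delta_u(H_1)\ge0$.

Suppose that $r(1)=M$. The case $r(0)=M$ is symmetric. Then $B_1\ne\emptyset$ and $r\ge M-w/2$ on $[1-w/10,1]$, so
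$$\int_0^1H_1\ge\frac{w\gamma}{40}\,e^{\lambda(M-w/2)} .$$
Moreover $\Delta_u(H_1)\ge\int H_1$. For $u\le3/4$ this holds because $H_1$ vanishes on $[0,3/4)$. For $u>3/4$, the first average in $\Delta_u$ is at least $4\int H_1$ and the second is at most $\frac43\int H_1$. Altogether,
$$\Delta_u(H)\ge e^{\lambda(M-w)}\Big(\frac{w\gamma}{40}\,e^{\lambda w/2}-2T\Big).$$
This is at least $1$ for a large $\lambda$ that does not depend on the line, on $u$ or on $y$. $\square$

### 4.6. *Proof of Theorem 3*

**(a)** Theorem 2 gives (Q). By Scheffé's lemma, $F(y|\mathbf x)$ is continuous in $\mathbf x$, so (Q) holds on every line. Letting $u\to0$ and $u\to1$ in $\Delta_u(1-F(y|\cdot))\ge0$ gives, for all $y$,
$$F(y|\mathbf x^{k,0})\ge\int_0^1F(y|\mathbf x^{k,s})\,ds\ge F(y|\mathbf x^{k,1}). \tag{9}$$
The ordering of the quantiles follows.

**(b)** *The conditional law.* Let $J=[\min q,\max q]$. Choose a bounded $C^\infty$ pdf $f_0$ that vanishes exactly on $J$ and whose df $F_0$ equals $p$ on $J$. Choose a $C^\infty$ function $\omega\ge0$, equal to $1$ on a neighbourhood of $J$ and supported in a compact interval $K$. With $h$ from Lemma 3, put
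$$F(y|\mathbf x)=F_0(y)-\eta\,\omega(y)h(\mathbf x,y),\qquad\text{so that}\qquad f=f_0-\eta\,\omega'h-\eta\,\omega\,\partial_yh .$$

The term $-\eta\,\omega\,\partial_yh$ is non-negative everywhere and positive on $J$. On the support of $\omega'$, the function $f_0$ is bounded away from $0$. On $K$, the df $F_0$ is bounded away from $0$ and $1$.

So, for small $\eta>0$, $f$ is a bounded, continuous and positive conditional pdf, and it satisfies (A4) with $\theta=3/4$ and $\epsilon=1/2$. Since $F(q(\mathbf x)|\mathbf x)=p$, we have $q_p=q$.

*A family of associated laws.* For $\mathbf z\in[-1,1]^d$ and $0<\rho<1$, consider the product density
$$v_{\mathbf z}(\mathbf x)=\prod_{k=1}^d\{1+\rho z_k(2x_k-1)\}\quad\text{on }[0,1]^d .$$
Replacing the uniform law by $v_{\mathbf z}$ changes each of the two averages in Lemma 3(ii) by at most $\frac{2\rho}{1-\rho}\sup_{[0,1]^d\times K}|h|$. Fix $\rho$ so small that this is at most $1/2$. Then $v_{\mathbf z}(\mathbf x)f(y|\mathbf x)$ satisfies (Q) for every $\mathbf z$. By Theorem 2, each of these laws is associated.

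*The sequence.* Let $\boldsymbol\xi_i$ be i.i.d. and uniform on $[-1,1]^d$, and put $\boldsymbol\zeta_i=(\boldsymbol\xi_i+\boldsymbol\xi_{i-1})/2$. The sequence $\boldsymbol\zeta$ is associated. Given $\boldsymbol\zeta$, draw the $(\mathbf X_i,Y_i)$ independently, with densities $v_{\boldsymbol\zeta_i}(\mathbf x)f(y|\mathbf x)$.

The resulting sequence is strictly stationary and one-dependent, and its pair densities are uniformly bounded. Since $\mathbb E\,v_{\boldsymbol\zeta_i}(\mathbf x)=1$, each $\mathbf X_i$ is uniform and the conditional pdf is $f$. Also
$$\operatorname{cov}(X_1^k,X_2^k)=(\rho/6)^2\operatorname{cov}(\zeta_1^k,\zeta_2^k)>0 .$$

Let $\varphi,\psi$ be bounded non-decreasing functions of finitely many observations. Given $\boldsymbol\zeta$, the observations are associated. For $\mathbf z\le\mathbf z'$, the ratio $v_{\mathbf z'}/v_{\mathbf z}$ is non-decreasing in $\mathbf x$. So raising $\boldsymbol\zeta$ multiplies an associated law by a non-decreasing likelihood ratio, which cannot lower the mean of $\varphi$ or $\psi$. Thus $\mathbb E[\varphi|\boldsymbol\zeta]$ and $\mathbb E[\psi|\boldsymbol\zeta]$ are non-decreasing in $\boldsymbol\zeta$, and
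$$\operatorname{cov}(\varphi,\psi)=\mathbb E\operatorname{cov}(\varphi,\psi\mid\boldsymbol\zeta)+\operatorname{cov}\big(\mathbb E[\varphi|\boldsymbol\zeta],\mathbb E[\psi|\boldsymbol\zeta]\big)\ge0 .\qquad\square$$

### 4.7. *Proof of Corollary 1*

Choose $b<1$ with $\Omega_0\subset[0,b]^d$. Choose a $C^\infty$ function $\ell$ that vanishes on $[0,b]$ and satisfies $\ell(1)>2\sup|g|$. Then $q(\mathbf x)=g(\mathbf x)+\sum_k\ell(x_k)$ equals $g$ on $\Omega_0$ and satisfies the hypothesis of Theorem 3(b). $\square$

## Bibliographie

ADJOUDJ L., TATACHAK A., *Some properties of a kernel conditional quantile estimator for associated data.* Laboratory MSTD, USTHB, Algiers.

AMBLARD C., GIRARD S., Symmetry and dependence properties within a semiparametric family of bivariate copulas. *J. Nonparametr. Stat.* 14 (2002) : 715–727.

ESARY J.D., PROSCHAN F., Relationships among some concepts of bivariate dependence. *Ann. Math. Statist.* 43 (1972) : 651–655.

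ESARY J.D., PROSCHAN F., WALKUP D.W., Association of random variables, with applications. *Ann. Math. Statist.* 38 (1967) : 1466–1474.

FORTUIN C.M., KASTELEYN P.W., GINIBRE J., Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.* 22 (1971) : 89–103.

FUCHS S., TSCHIMPKE M., Total positivity of copulas from a Markov kernel perspective. *J. Math. Anal. Appl.* 518 (2023), arXiv:2205.01914.

FUCHS S., WANG Y., An MTP₂ property for conditional distributions. arXiv:2607.24394 (2026).

GLADKOV N., A strong FKG inequality for multiple events. arXiv:2305.02653 (2023).

LEHMANN E.L., Some concepts of dependence. *Ann. Math. Statist.* 37 (1966) : 1137–1153.

PITT L.D., Positively correlated normal variables are associated. *Ann. Probab.* 10 (1982) : 496–499.
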